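# An Input-Output Approach to Colored Stochastic Uncertainty in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear time-invariant system in feedback with stochastic gains that are correlated in time. The gains have a white part and an independent colored part. The latter is a continuous function, of at most linear growth, of a finite Markov chain and an Ornstein–Uhlenbeck process. The forward block may be unstable or infinite dimensional, and its impulse response may be discontinuous or unbounded. We assume that it has coprime factors in $L^1\cap L^p$, $p>2$, with a finite moment of order $1/2$. We prove that the loop is Mean-Square Stable (MSS) if and only if its first moments pass a Nyquist-type test and no member of an explicit family of compact loop gain operators has the eigenvalue one. For white gains this reduces to the spectral radius condition of Filo and Bamieh. We also show that, away from its critical value, a white-noise spectral radius decides MSS for all sufficiently short correlation times. This requires an equivalent forward block in $L^1\cap L^p$ that either has a limit at time zero, or is $1/2$-Hölder in $L^1$ and is compensated by a constant gain. An example shows that a finite $H^2$ norm is not enough.

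## I. Introduction

Random fluctuations of the parameters of a Linear Time-Invariant (LTI) system can be modeled by stochastic gains in feedback with it. Filo and Bamieh [1] characterized MSS of this loop for white gains, without using a realization. Their work continues the discrete-time treatment [2], and criteria of this kind go back to Willems and Blankenship [3]. If the gains have covariance $\Gamma$, the conditions of [1] are that an equivalent forward block $H$ has finite $H^2$ norm and that the operator

$$\mathbb L_{\rm w}(U)=\Gamma\circ\mathcal H(U),\qquad \mathcal H(U)=\int_0^\infty H(t)UH(t)^T\,dt,\tag{1}$$

has spectral radius less than one. In the Itô interpretation, $H$ is the impulse response $M$ of the system. In the Stratonovich interpretation, $M$ is assumed Lipschitz, and $H$ is obtained by closing the gain $\frac12\Gamma\circ M(0)$ around it.

That argument works because white gains whiten the signal that they multiply, so that instantaneous covariances obey a closed equation. Colored gains have no such effect. The present paper gives an exact criterion for a class of colored gains that includes finite Markov chains and all stationary Gaussian processes with strictly proper rational spectra (Theorem 1). It then gives conditions under which (1) correctly predicts the stability of a loop with a short, nonzero correlation time (Theorem 2).

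The closest recent work is that of Briat [4], who characterizes exponential MSS on a Hilbert state space, with finite Markov switching, through covariance semigroups and operator Lyapunov equations. The spectral radius test in [4], like the criterion of Appleby and Tai [5], concerns white noise. For finite-dimensional systems, exact conditions are known for Markov chains [6], and moment exponents are principal eigenvalues for suitable diffusions on compact manifolds [7]. See [8], [9] for further criteria and perturbation expansions. The input-output criterion in [10] treats a special correlated channel model in networked systems, and [11] gives sufficient conditions for switched Volterra equations. We are not aware of an earlier exact input-output criterion for a general convolution system with either Markov-chain or Ornstein–Uhlenbeck gains.

Stability under wide-band noise was studied in finite dimensions by Blankenship and Papanicolaou [12]. For Volterra equations, Wong–Zakai theorems are available for regular kernels [13] and, after renormalization, for fractional kernels [14]. They concern bounded time intervals and so do not decide stability.

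Our loop gain operator acts on functions of one time lag and of the state of the noise. These functions are stochastic analogues of delay Lyapunov matrices [15]. The short-correlation limit uses the projection method of statistical mechanics [16], and the idea of compensating a singular kernel comes from [14].

Sections II and III fix the notation and the problem. Section IV states the results, and Section V discusses special cases. Sections VI and VII contain the proofs, and Section VIII concludes. The supporting estimates are proved in the Appendix.

## II. Preliminaries and Notation

**1) Matrices.** We write $|\cdot|$ for the Frobenius norm, $\circ$ for the Hadamard product, $\mathcal D(v)$ for the diagonal matrix with diagonal $v$, and $\rho$ for the spectral radius. The transpose $^T$ never includes complex conjugation. Positive constants $C,c$ may change from line to line.

**2) Kernels.** Fix $2<p<\infty$ and let $\mathcal W=L^1(\mathbb R_+)\cap L^p(\mathbb R_+)$, with matrix values. This is a convolution algebra contained in $L^2$. Kernels vanish at negative times. We write $\hat f$ for the Laplace transform, $\delta$ for the Dirac mass, $f_\lambda(t)=e^{-\lambda t}f(t)$ and $\underline u=\min(u,1)$. Since $p>2$, Hölder's inequality gives

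$$\sup_{\tau\ge0}\int_0^\infty \underline u^{-1/2}|f(\tau+u)|\,du\le C\|f\|_{\mathcal W}.\tag{2}$$

**3) Paley–Wiener lemma** [17, Ch. 0]. Let $a$ be Bochner integrable on $\mathbb R_+$, with values in the bounded operators on a Banach space. If $I-\hat a(s)$ is invertible for all $\operatorname{Re}s\ge0$, there is an integrable $R$ with $R=a+a*R=a+R*a$.

**4) Landau's theorem** [18, Ch. II]. If the Laplace transform of a nonnegative function has a finite abscissa of convergence, it has no holomorphic extension to a neighborhood of that real point.

**5) Harris' theorem** [19]. Suppose that a Markov kernel $P$ satisfies $PV\le\frac12V+C$ with $V\ge1$, and that on each sublevel set of $V$ the measures $P(x,\cdot)$ dominate a common nonzero measure. Then $P^k$ converges geometrically to the averaging operator of its invariant law, in the operator norm induced by $\sup|h|/V$.

## III. Problem Formulation

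### A. Stochastic Feedback Interconnection

For $\mathbb R^n$-valued signals, consider the Itô equations

$$y(t)=\int_0^tM(t-s)\,[dw(s)+dr(s)],\qquad dr(t)=\Xi(\theta_t)y(t)\,dt+dB(t)\,y(t).\tag{3}$$

**Assumption 1.** The impulse response $M$ has a left coprime factorization over $\mathcal W$. That is, there are real $n\times n$ kernels $N,D\in\mathcal W$ and $X_1,X_2\in\mathbb R^{n\times n}\delta+\mathcal W$ such that

$$M=N+D*M,\qquad (I\delta-D)*X_1+N*X_2=I\delta .\tag{4}$$

**Assumption 2.** The stationary process $\theta$ takes values in $\{1,\dots,q\}\times\mathbb R^d$ and has two independent components, either of which may be trivial. The first is an irreducible Markov chain. The second solves $d\chi=A_0\chi\,dt+B_0\,d\beta_0$, where $\beta_0$ is a standard Wiener process, $A_0$ is Hurwitz and $(A_0,B_0)$ is controllable. The real matrix function $\Xi$ is continuous and has at most linear growth.

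**Assumption 3.** $B=\mathcal D(\beta)$, where $\beta$ is a Wiener process with covariance $\Gamma t$. The Wiener process $w$ has a bounded instantaneous covariance $W(t)$. The processes $\theta,\beta,w$ are independent.

The function $\Xi$ need not be diagonal or centered. In particular, it can contain the Stratonovich correction of [1].

Write $N=JS$ and $D=JS'$, where $J\in\mathcal W$ is $n\times m$ and $S,S'$ are constant matrices. The choice $J=[N\ \ D]$ always works. Put $Z=S\Xi+S'$. Convolving (3) with the invertible kernel $I\delta-D$ gives the equivalent equation

$$y=N*dw+\mathcal Ty,\qquad (\mathcal Ty)(t)=\int_0^tJ(t-s)\,[Z(\theta_s)\,ds+S\,dB(s)]\,y(s).\tag{5}$$

Assumption 1 holds in the following two situations.

- Suppose that, for some constant $G$, $\hat H=(I-\hat MG)^{-1}\hat M$ defines a kernel $H\in\mathcal W$. Take $N=H$, $D=-HG$, $X_1=I\delta$ and $X_2=-G\delta$. Then
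$$J=H,\qquad S=I,\qquad Z=\Xi-G.\tag{6}$$
This covers every $M\in\mathcal W$, and the fractional integrators $s^{-\alpha}$ with $\frac12<\alpha<1$ for suitable $p$.
- Suppose that $M=M'+M''$, where $M'$ is a strictly proper finite-dimensional system and $M''\in\mathcal W$. Starting from rational factors of $M'$, replace $N$ by $N+(I\delta-D)*M''$ and $X_1$ by $X_1-M''*X_2$. This standard construction covers retarded delay systems, stable or not.

### B. Input-Output Formulation of MSS

**Definition 1.** The loop is MSS if there is a constant $C$ such that $\sup_t\mathbb E|y(t)|^2\le C\sup_t\operatorname{tr}W(t)$ for every $W$.

For a deterministic $f\in L^2$, let $y_f$ solve $y_f=f+\mathcal Ty_f$. Lemma 2 in the Appendix gives existence and uniqueness. The closed-loop impulse response is $\Phi=y_N$. Superposition and stationarity give

$$\mathbb E[y(t)y(t)^T]=\int_0^t\mathbb E[\Phi(u)W(t-u)\Phi(u)^T]\,du .$$

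Hence

$$\text{MSS}\iff\int_0^\infty\mathbb E|\Phi(t)|^2dt<\infty.\tag{7}$$

Under MSS, Lemma 2(b) shows that $\Xi(\theta_t)y(t)$ also has bounded variance. Thus both parts of $dr$ are controlled, and Definition 1 agrees with the definition in [1] for white gains. For constant $W$ we write $\bar Y=\lim_{t\to\infty}\mathbb E[y(t)y(t)^T]$.

## IV. Main Results

### A. Mean-Square Stability Conditions

Let $P_u$ be the transition semigroup of $\theta$, let $\pi$ be its invariant law, and put $\Pi h=\int h\,d\pi$. Expectation given $\theta_0=x$ is denoted by $\mathbb E_x$. Let $|x|$ be a Euclidean norm of the $\mathbb R^d$-component of $x$, and set

$$z(x)=1+|x|,\qquad V(x)=e^{\kappa|x|^2}.$$

The norm and the small constant $\kappa>0$ are fixed in Lemma 1. Let $\mathcal E$ be the space of continuous complex functions with $\|h\|=\sup|h|/V<\infty$. Let $\mathcal X$ be the space of continuous functions $K:[0,\infty)\to\mathcal E^{m\times m}$ that vanish at infinity and have finite norm

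$$\|K\|_{\mathcal X}=\sup_\tau\|K(\tau)\|+\int_0^\infty\|K(\tau)\|\,d\tau .$$

Define $a(u)h=J(u)^TP_u[Z^Th]$ for $h\in\mathcal E^m$, and let it act on matrices column by column. For $\operatorname{Re}\lambda\ge0$, define

$$\begin{aligned}(\mathbb A_\lambda K)(\tau)&=\int_0^\infty e^{-\lambda u}a(u)K(\tau+u)\,du,\\ (\mathbb B_\lambda K)(\tau)&=\int_0^\infty P_u\big[K(u)^TZ+J_\lambda(u)^T\mathcal G(K)\big]\,J_\lambda(\tau+u)\,du,\\ (\mathbb U_\lambda Q)(\tau)&=\int_0^\infty J_\lambda(u)^TQJ_\lambda(\tau+u)\,du,\end{aligned}\tag{8}$$

where $Q$ is a symmetric matrix and $\mathcal G(K)=\frac12\,\Gamma\circ\big(S^T(K(0)+K(0)^T)S\big)$. Put $\mathbb T_\lambda=\mathbb A_\lambda+\mathbb B_\lambda$. Whenever $I-\mathbb A_\lambda$ is invertible, the *loop gain operator* is

$$\mathbb L_\lambda=(I-\mathbb A_\lambda)^{-1}\mathbb B_\lambda .$$

It is compact by Lemma 3.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that $\int_0^\infty\sqrt t\,|J(t)|\,dt<\infty$. The loop (3) is MSS if and only if both of the following conditions hold.*

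1. *$I-\hat a(s)$ is invertible on $\mathcal E^m$ for all $\operatorname{Re}s\ge0$.*
2. *For every real $\lambda\ge0$, the number $1$ is not an eigenvalue of $\mathbb L_\lambda$.*

*Condition 1 ensures that $\mathbb L_\lambda$ is defined. Under MSS, for constant $W$ and symmetric $Q$,*

$$\operatorname{tr}(Q\bar Y)=\operatorname{tr}\big(WS^T\,\Pi K(0)\,S\big),\qquad K=(I-\mathbb T_0)^{-1}\mathbb U_0Q.\tag{9}$$

Condition 1 concerns the first moments of the loop. For a chain with $q$ states, it is a Nyquist test on a determinant of order $mq$. Condition 2 needs checking only on a bounded interval, because $\|\mathbb L_\lambda\|\to0$ as $\lambda\to\infty$.

Heavier tails can be admitted at the price of a third condition. The next statement applies, for example, to every bounded $M$, with $J=M$.

**Corollary 1.** *Let Assumptions 2 and 3 hold. Suppose that, for fixed $J,S,S'$ and every $\lambda>0$, the kernel $M_\lambda$ satisfies Assumption 1 with factors $J_\lambda S$ and $J_\lambda S'$, where $J_\lambda\in\mathcal W$. Then (3) is MSS if and only if condition 1 holds for $\operatorname{Re}s>0$, condition 2 holds for $\lambda>0$, and the function*

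$$\phi(\lambda)=\operatorname{tr}\Big(S^T\,\Pi\big[(I-\mathbb T_\lambda)^{-1}\mathbb U_\lambda I\big](0)\,S\Big)\tag{10}$$

*is bounded on $(0,\infty)$.*

### B. Conversion from Colored to White Gains

Let $\xi$ be a continuous $\mathbb R^n$-valued function of at most linear growth, with $\Pi\xi=0$. Put

$$\mathbf C(u)=\mathbb E[\xi(\theta_u)\xi(\theta_0)^T],\qquad \Gamma_+=\int_0^\infty\mathbf C(u)\,du,\qquad\Gamma_0=\Gamma_++\Gamma_+^T .$$

The gain $\Xi_\epsilon(t)=\epsilon^{-1/2}\mathcal D(\xi(\theta_{t/\epsilon}))$ approximates white noise with covariance $\Gamma_0$. For $H\in\mathcal W$, let

$$\omega(v)=\sup_{|h|\le v}\|H(\cdot-h)-H\|_{L^1(\mathbb R)}.$$

**Theorem 2.** *Let $\theta$ and $w$ be as in Assumptions 2 and 3, and let $B=0$. Consider either of the following families of loops.*

*(a) The forward block is $M$ and the gain is $\Xi_\epsilon$. The limit $M(0+)$ exists and is finite, and $\hat H=(I-\hat MG)^{-1}\hat M$, with $G=\Gamma_+\circ M(0+)$, defines a kernel $H\in\mathcal W$.*

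*(b) The forward block is $H\in\mathcal W$, with $\omega(v)=O(\sqrt v)$ as $v\to0$. The gain is $\Xi_\epsilon-G_\epsilon$, where $G_\epsilon$ is the constant matrix defined by (17) below.*

*Let $\mathbb L_{\rm w}$ be the operator (1) formed with $H$ and $\Gamma_0$. If $\rho(\mathbb L_{\rm w})<1$, the loop is MSS for all sufficiently small $\epsilon$, and for constant $W$ its steady-state covariance tends to $\mathcal H\big((I-\mathbb L_{\rm w})^{-1}W\big)$. If $\rho(\mathbb L_{\rm w})>1$, the loop fails to be MSS for all sufficiently small $\epsilon$.*

**Remark.** If $\Gamma_+$ is symmetric, as it is for reversible noise, then $G=\frac12\Gamma_0\circ M(0+)$. Part (a) then justifies the Stratonovich test of [1] for physical gains, with no continuity assumption on $M$ at positive times. Otherwise there is an additional drift, of a type known for ordinary differential equations [20]. Part (b) covers $\hat H(s)=(1+s^\alpha)^{-1}$ for every $\frac12<\alpha<1$, where the Stratonovich correction is infinite.

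## V. Application to Special Cases

### A. White Gains

Let $\theta$ be trivial and $\Xi=G$, where $G=0$ in the Itô case and $G=\frac12\Gamma\circ M(0)$ in the Stratonovich case. Suppose that $H\in\mathcal W$ has a finite moment of order $1/2$. By (6), $Z=0$, so condition 1 holds and $\mathbb L_\lambda=\mathbb U_\lambda\mathcal G$. The nonzero eigenvalues of $\mathbb L_\lambda$ are therefore those of

$$\mathbb L'_\lambda(X)=\Gamma\circ\int_0^\infty H_\lambda(t)^TXH_\lambda(t)\,dt\tag{11}$$

on symmetric matrices.

For real $\lambda$, this map preserves positive semidefiniteness, so its spectral radius is an eigenvalue [2, Thm. 2.3]. That radius is continuous and nonincreasing in $\lambda$, and it tends to zero. At $\lambda=0$ it equals $\rho(\mathbb L_{\rm w})$, as one sees by taking adjoints and exchanging the two factors. Thus condition 2 is the condition $\rho(\mathbb L_{\rm w})<1$ of [1].

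### B. State Space Realizations

Suppose that $J(t)=C_1e^{A_1t}B_1$ with $A_1$ Hurwitz. Every function in the range of $\mathbb L_\lambda$ then has the form $X(x)e^{(A_1-\lambda I)\tau}B_1$. For a finite chain, $\mathbb L_\lambda$ therefore has finite rank.

As a check, take $M(t)=e^{-\alpha t}$ with $\alpha>0$, $\Gamma=0$, and a telegraph gain $\pm\sigma$ with correlation $\sigma^2e^{-u}$. On functions $k(x)e^{-(\alpha+\lambda)\tau}$, the operator $\mathbb T_\lambda$ has eigenvalues

$$\pm\,2\sigma\,[2(\alpha+\lambda)(2\alpha+2\lambda+1)]^{-1/2}.$$

The resulting condition $2\sigma^2<\alpha(2\alpha+1)$ agrees with the moment equations.

### C. A Finite $H^2$ Norm Is Not Enough

Let $M(t)=t/(1+t)^2$, and let $\xi$ be the telegraph process above, so that $\Gamma_0=2\sigma^2$. This kernel is Lipschitz, $M(0)=0$ and $\|M\|_2^2=1/3$. By [1], the white-noise loop is MSS in both interpretations when $\sigma^2<3/2$.

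The colored loop, however, is not MSS for any $\sigma>0$ and $\epsilon>0$. Indeed, $\Xi_\epsilon^2$ is constant, so the first moments close, as in [21]. The functions $m_0=\mathbb E\Phi$ and $m_1=\mathbb E[\Xi_\epsilon\Phi]$ satisfy

$$m_0=M+M*m_1,\qquad m_1=\sigma^2\epsilon^{-1}M_{1/\epsilon}*m_0 .$$

Hence $m_0=M+k*m_0$ with $k=\sigma^2\epsilon^{-1}M*M_{1/\epsilon}$. This kernel is bounded and nonnegative, and $\int k=\infty$. So $\hat k(s)=1$ for some $s>0$. If $m_0$ were in $L^2$, taking Laplace transforms would give $\hat M(s)=0$, which is false. Integrability of $H$ therefore cannot be dropped from Theorem 2.

## VI. Loop Gain Operator & MSS Conditions

Assumptions 1–3 are in force in Sections VI-A and VI-B. The moment condition on $J$ is not needed until Section VI-C.

### A. A Correlation Identity

For $b\ge0$, put $Y^b(t)=e^{-\lambda(t+b)}y_{J(b+\cdot)}(t)$. This is the discounted response to an impulse applied at time $-b$, when the loop is closed at time $0$.

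**Proposition 1.** *Let $\operatorname{Re}\lambda\ge0$, let $Q$ be symmetric, and let $K\in\mathcal X$ solve $K=\mathbb U_\lambda Q+\mathbb T_\lambda K$. Fix $\tau$ and $x$, and suppose that*

$$e(t)^2=\mathbb E_x\big[V(\theta_t)^3\big(|Y^0(t)|^2+|Y^\tau(t)|^2\big)\big]$$

*is integrable. Then*

$$K(\tau,x)=\mathbb E_x\int_0^\infty Y^0(t)^TQY^\tau(t)\,dt.\tag{12}$$

*Proof.* Write $J$ for $J_\lambda$ and $Z_s$ for $Z(\theta_s)$. For $b\in\{0,\tau\}$ and a matrix function $F(u,x)$ with $m$ columns, set

$$dU^b_s=I\,\delta_{-b}(ds)+\mathbf 1_{s>0}[Z_s\,ds+S\,dB(s)]Y^b(s),\qquad F^b_t=\int_{[-b,t]}F(t-s,\theta_t)\,dU^b_s .$$

The stochastic integrals are taken conditionally on the whole path of $\theta$, under which $\beta$ is still a Wiener process. By (5), $J^b_t=Y^b(t)$. Define also

$$[F_1,F_2](\tau)=\int_0^\infty P_u\big[F_1(u)^TF_2(u+\tau)\big]\,du,\qquad F(u)=Z^TK(u)+\tfrac12\big(\mathcal G(K)+Q\big)J(u).$$

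By (8), the equation for $K$ reads $K=[J,F]+[F,J]$. In particular, $K(0)$ is symmetric.

Let $(F_1,F_2)$ be $(J,F)$ or $(F,J)$. We claim that

$$\begin{aligned}\mathbb E_x\int_0^\infty\big((F_1)^0_t\big)^T(F_2)^\tau_t\,dt=[F_1,F_2](\tau,x)+\mathbb E_x\int_0^\infty\Big\{&Y^0(s)^TZ_s^T[F_1,F_2]^\tau_s+\big([F_2,F_1]^0_s\big)^TZ_sY^\tau(s)\\&+Y^0(s)^T\Big(\Gamma\circ\big(S^T[F_1,F_2](0,\theta_s)S\big)\Big)Y^\tau(s)\Big\}\,ds.\end{aligned}\tag{13}$$

Fix $t$. Let $\varphi_1(s)$ and $\varphi_2(s)$ be the integrals defining $(F_1)^0_t$ and $(F_2)^\tau_t$, with upper limit $s\in[0,t]$. Itô's product rule gives

$$\begin{aligned}\mathbb E_x[\varphi_1(t)^T\varphi_2(t)]=P_t[F_1(t)^TF_2(t+\tau)](x)+\mathbb E_x\int_0^t\Big\{&(F_1Z_sY^0)^T\varphi_2+\varphi_1^TF_2Z_sY^\tau\\&+(Y^0)^T\big(\Gamma\circ(S^TF_1^TF_2S)\big)Y^\tau\Big\}\,ds.\end{aligned}$$

Under the integral, $F_i=F_i(t-s,\theta_t)$ and the other factors are evaluated at $s$. Integrate over $t$, put $t=s+u$, and condition on the history up to time $s$. The Markov property replaces the dependence on $\theta_{s+u}$ by $P_u$, evaluated at $\theta_s$. Integration over $u$, with the stochastic Fubini theorem, then gives (13).

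To justify these steps, note that $|J(u)|\le k(u)$ and $|F(u,\cdot)|\le k(u)V^2$ for some $k\in L^1\cap L^2$. Every term is bilinear in $(F_1,F_2)$. We may therefore move a scalar factor $V(\theta_t)$ from one to the other and assume $|F_i(u,\cdot)|\le k(u)V$ for both.

Lemma 1(a) gives $z^2P_uV^2\le CV^3$. Hence $F_iZ_sY^b(s)$ and $|F_i|\,|Y^b(s)|$ have $L^2(\mathbb P_x)$ norm at most $Ck(u)e(s)$. By Minkowski's inequality and the Itô isometry, $\varphi_i(s)$ has norm at most $C_xn_u(s)$, where

$$n_u(s)=k(u+s)+k(u+s+\tau)+\big(k(u+\cdot)*e\big)(s)+\big(k(u+\cdot)^2*e^2\big)(s)^{1/2}.$$

Young's inequality bounds $\|n_u\|_2$ uniformly in $u$. The terms above are thus dominated by the finite integrals

$$\int n_0^2,\qquad \int k(t)k(t+\tau)\,dt,\qquad \iint k(u)e(s)n_u(s)\,ds\,du,\qquad\iint k(u)^2e(s)^2\,ds\,du .$$

The same bounds show that, for almost every $t$, each $\varphi_i$ has a square-integrable martingale part and a drift with square-integrable variation. The local martingales in the product rule therefore have mean zero. This proves (13).

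Finally, add (13) for the two choices of $(F_1,F_2)$. Put

$$\ell=\mathbb E_x\int_0^\infty\Big\{(Y^0)^TZ_s^TK^\tau_s+(K^0_s)^TZ_sY^\tau+(Y^0)^T\mathcal G(K)(\theta_s)Y^\tau\Big\}ds,$$

which is finite by the preceding bounds. The right side of the sum is $K(\tau,x)+\ell$. By the definition of $F$, the left side is $\ell+\mathbb E_x\int (Y^0)^TQY^\tau dt$. Cancelling $\ell$ gives (12). ∎

### B. Invertibility and Stability

**Proposition 2.**

*(a) If $I-\mathbb T_\lambda$ is invertible for every real $\lambda\ge0$, then the loop is MSS and (9) holds.*

*(b) If the loop is MSS, then $I-\mathbb T_\lambda$ is injective for every complex $\lambda$ with $\operatorname{Re}\lambda\ge0$.*

*Proof.* (a) Let $K_\lambda=(I-\mathbb T_\lambda)^{-1}\mathbb U_\lambda Q$. By Lemma 3, this function is continuous on $[0,\infty)$ and holomorphic near $(0,\infty)$. For large $\lambda$, Lemma 2(a) allows us to apply Proposition 1 at every $x$. Since $Y^0S=e^{-\lambda t}\Phi$, we obtain

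$$S^T\,\Pi K_\lambda(0)\,S=\int_0^\infty e^{-2\lambda t}\,\mathbb E[\Phi(t)^TQ\Phi(t)]\,dt.\tag{14}$$

Take $Q=I$ and take traces. The left side becomes $\phi(\lambda)$ from (10), and the right side becomes the Laplace transform of a nonnegative function.

Suppose that its abscissa of convergence $\lambda_c$ were positive. By the identity theorem, the two sides would agree on $(\lambda_c,\infty)$. Then $\phi$ would extend the transform across $\lambda_c$, contrary to Landau's theorem. So they agree for all $\lambda>0$, and monotone convergence gives

$$\int_0^\infty\mathbb E|\Phi(t)|^2dt=\phi(0)<\infty .$$

The loop is MSS by (7). Analytic continuation and dominated convergence now give (14) at $\lambda=0$ for every $Q$, which proves (9).

(b) Suppose that $K=\mathbb T_\lambda K$, and fix $\tau$. By Lemma 2(c), Proposition 1 applies with $Q=0$ at $\pi$-almost every $x$. It gives $K(\tau,x)=0$. Since $K(\tau)$ is continuous and $\pi$ has full support, $K=0$. ∎

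### C. MSS Conditions

*Proof of Theorem 1.* Under condition 1, the Paley–Wiener lemma provides an integrable resolvent $R$ of $a$. The operator

$$K\mapsto K+\int_0^\infty e^{-\lambda u}R(u)K(\cdot+u)\,du$$

then inverts $I-\mathbb A_\lambda$, and

$$I-\mathbb T_\lambda=(I-\mathbb A_\lambda)(I-\mathbb L_\lambda).\tag{15}$$

*1) If.* Since $\mathbb L_\lambda$ is compact, condition 2 and the Fredholm alternative make (15) invertible for all $\lambda\ge0$. Apply Proposition 2(a).

*2) Only if.* Assume MSS. Once condition 1 is proved, condition 2 follows from (15) and Proposition 2(b).

By Lemma 1(b), $\hat a(s_0)$ is compact for $\operatorname{Re}s_0\ge0$. It therefore suffices to show that $\hat a(s_0)h=h$ implies $h=0$. Put $g(t)=e^{s_0t}h$. Then

$$\gamma(t):=g(t)-(a*g)(t)=\int_t^\infty e^{s_0(t-u)}a(u)h\,du,\qquad\|\gamma(t)\|\le\|h\|\int_t^\infty\|a(u)\|\,du .$$

We have $\|a(u)\|\le C\underline u^{-1/2}|J(u)|$. Minkowski's inequality and the moment condition thus give

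$$\|\gamma\|_{L^2}\le\|h\|\int_0^\infty\sqrt u\,\|a(u)\|\,du<\infty .$$

Define $R_x(t):\mathcal E^m\to\mathbb C^m$ by $R_x(t)h'=\mathbb E_x[y_J(t)^TZ(\theta_t)^Th'(\theta_t)]$. Its norm is at most $C\,\mathbb E_x[V(\theta_t)^3|y_J(t)|^2]^{1/2}$. By Lemma 2(c), $\|R_x\|\in L^2$ for almost every $x$. The equation for $y_J$ and the Markov property yield

$$R_x(t)h'=(a(t)h')(x)+(R_x*a)(t)h'.$$

Convolving with $g$ gives $R_x*\gamma=(a*g)(x)$, and hence

$$e^{s_0t}h(x)=\gamma(t)(x)+(R_x*\gamma)(t).$$

The convolution of two $L^2$ functions vanishes at infinity, so the right side tends to zero. Since $\operatorname{Re}s_0\ge0$, this forces $h(x)=0$ for almost every $x$. By continuity, $h=0$. ∎

*Proof of Corollary 1.* For $\lambda>0$, the loop with forward block $M_\lambda$ has impulse response $e^{-\lambda t}\Phi$. It satisfies the moment condition because $J_{\lambda/2}\in L^1$. By Theorem 1, the first two conditions hold exactly when all these loops are MSS. In that case $\phi(\lambda)=\int e^{-2\lambda t}\mathbb E|\Phi|^2dt$. Monotone convergence and (7) finish the proof. ∎

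## VII. The Short-Correlation Limit

This section proves Theorem 2. In both cases the loop has the form (5), with semigroup $P_{u/\epsilon}$, no white gains, and

$$J=H,\qquad S=I,\qquad Z=\epsilon^{-1/2}\Xi-G,\qquad\Xi=\mathcal D(\xi).$$

In case (b), the matrix $G=G_\epsilon$ remains to be chosen. The same space $\mathcal E$ serves for all $\epsilon\le1$. With $\nu$ from Lemma 1(c), put

$$\psi_\epsilon(u)=u^{-1/2}e^{-\nu u/\epsilon},\qquad m_\epsilon=1+\epsilon^{-1/2}\int_0^\infty\psi_\epsilon(u)|H(u)|\,du .$$

Then $\|\psi_\epsilon\|_1=C\epsilon^{1/2}$ and $\|\psi_\epsilon\|_{p/(p-1)}=C\epsilon^{1/2-1/p}$. In particular, $m_\epsilon=O(\epsilon^{-1/p})$.

In case (a), the identity $H=M+M*GH$ gives $H(0+)=M(0+)$. So $H$ is bounded near zero and $m_\epsilon=O(1)$. Since translation is continuous in $L^1$, both cases satisfy

$$\epsilon^{1/2}m_\epsilon\to0,\qquad m_\epsilon\,\omega(\epsilon)\to0.\tag{16}$$

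### A. The Compensating Gain

For $|G|\le\epsilon^{-1/2}$, set $a_\perp=(I-\Pi)a$. Lemma 1(c) gives

$$(1+u/\epsilon)\,\|a_\perp(u)\|\le C\psi_\epsilon(u)|H(u)| .$$

The weight $1+u/\epsilon$ is submultiplicative. For small $\epsilon$, the series $r_\perp=\sum_{j\ge1}a_\perp^{*j}$ therefore converges, and

$$\int_0^\infty(1+u/\epsilon)\|r_\perp(u)\|\,du\le C\epsilon^{1/2}m_\epsilon .$$

Restricting to constant vectors, define the real matrix $\Sigma_\epsilon(G)$ by

$$\Sigma_\epsilon(G)^T=\epsilon^{-1/2}\,\Pi\,\Xi\sum_{j\ge1}\hat a_\perp(0)^j .$$

Its norm is at most $Cm_\epsilon$. The operator $\hat a_\perp(0)$ is affine in $G$, with Lipschitz constant $O(\epsilon m_\epsilon)$. Hence $\Sigma_\epsilon$ has Lipschitz constant $O(\epsilon^{1/2}m_\epsilon)$. By (16), it is a contraction of the ball $|G|\le\epsilon^{-1/2}$ into itself for small $\epsilon$. In case (b), we define $G_\epsilon$ to be its fixed point:

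$$G_\epsilon=\Sigma_\epsilon(G_\epsilon).\tag{17}$$

Computing the term $j=1$ gives

$$\Sigma_\epsilon(G)=\int_0^\infty\mathbf C(u)\circ H(\epsilon u)\,du+O(\epsilon^{1/2}m_\epsilon^2).$$

The function $\mathbf C$ decays exponentially by Lemma 1(c). In case (a), therefore, $\Sigma_\epsilon(G)\to\Gamma_+\circ H(0+)=G$.

Consider the matrix measure

$$\mu(dv)=-G^T\delta(dv)+\epsilon^{-1/2}\,\Pi\,\Xi\,r_\perp(v)\,dv,$$

again restricted to constant vectors. In both cases we have shown that

$$\mu([0,\infty))\to0,\qquad\int(1+v/\epsilon)\,|\mu|(dv)\le Cm_\epsilon.\tag{18}$$

### B. Elimination of the Noise State

Let $\Lambda$ be the union of $[0,\infty)$ and a compact subset of the open right half-plane. The estimates below are uniform for $\lambda\in\Lambda$, and we drop the subscript $\lambda$ from the operators.

Let $\bar{\mathcal X}\subset\mathcal X$ consist of the functions that do not depend on $x$. Let $\mathcal Y=(L^1\cap L^2)(\mathbb R_+;\mathcal E^{n\times n})$. A subscript $\perp$ denotes left multiplication by $I-\Pi$. Lemma 1(c) and the norms of $\psi_\epsilon$ give

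$$\|\mathbb A_\perp\|_{\mathcal X\to\mathcal X}+\|\mathbb A_\perp\|_{\mathcal Y\to\mathcal Y}+\|\mathbb B_\perp\|_{\mathcal X\to\mathcal X}\le C\epsilon^{1/2-1/p},\qquad\|\mathbb B_\perp\|_{\mathcal X\to\mathcal Y}\le C\epsilon^{1/2}.\tag{19}$$

Since $\Pi P_u=\Pi$, we also have $\Pi\mathbb T=\mathbb S\,\Pi Z^T$, where

$$(\mathbb Sk)(\tau)=\int_0^\infty\big[H_\lambda(u)^Tk(\tau+u)+k(u)^TH_\lambda(\tau+u)\big]du .$$

The map $\mathbb S$ is bounded from $L^1\cap L^2$ to $\bar{\mathcal X}$. For small $\epsilon$,

$$I-\mathbb T=\big(I-\Pi\mathbb T(I-\mathbb T_\perp)^{-1}\big)(I-\mathbb T_\perp).$$

Thus $I-\mathbb T$ is invertible, or injective, exactly when $I-\bar{\mathbb T}$ is, where

$$\bar{\mathbb T}=\mathbb S\,\Pi Z^T(I-\mathbb T_\perp)^{-1}\quad\text{on }\bar{\mathcal X}.$$

In the invertible case, $\Pi(I-\mathbb T)^{-1}=(I-\bar{\mathbb T})^{-1}$ on $\bar{\mathcal X}$.

Now use the identity

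$$(I-\mathbb T_\perp)^{-1}=(I-\mathbb A_\perp)^{-1}+(I-\mathbb A_\perp)^{-1}\mathbb B_\perp(I-\mathbb T_\perp)^{-1}.$$

By (19), its last term differs from $\mathbb B_\perp$ by $O(\epsilon^{1-1/p})$ as a map from $\mathcal X$ to $\mathcal Y$. Since $\|\Pi Z^T\|=O(\epsilon^{-1/2})$,

$$\bar{\mathbb T}=\mathbb S\,\Pi Z^T(I-\mathbb A_\perp)^{-1}+\mathbb S\,\Pi Z^T\mathbb B_\perp+O(\epsilon^{1/2-1/p}).\tag{20}$$

We examine the two terms on $K\in\bar{\mathcal X}$ with $\|K\|_{\mathcal X}\le1$.

*1) The first term tends to zero.* Since $\Pi r_\perp=0$ and $\Xi$ is centered,

$$\big(\Pi Z^T(I-\mathbb A_\perp)^{-1}K\big)(\tau)=\int e^{-\lambda v}\mu(dv)\,K(\tau+v).$$

Put $\tilde H(u)=\int\mu(dv)^TH(u-v)$. Apply $\mathbb S$ and replace $u+v$ by $u$. The result is

$$\int_0^\infty\big[\tilde H_\lambda(u)^TK(\tau+u)+K(u)^T\tilde H_\lambda(\tau+u)\big]du,$$

up to an error from the region $u<v$ in the second summand. That error is at most $\int|\mu|(dv)\int_{\tau-v}^\tau|H|$.

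As $\omega(v)\le(1+v/\epsilon)\omega(\epsilon)$, (16) and (18) give

$$\|\tilde H\|_1\le|\mu([0,\infty))|\,\|H\|_1+Cm_\epsilon\omega(\epsilon)\to0 .$$

As a function of $\tau$, the integral $\int_{\tau-v}^\tau|H|$ has supremum at most $\omega(v)$ and $L^1$ norm at most $v\|H\|_1$. So the error has norm at most $Cm_\epsilon(\omega(\epsilon)+\epsilon)$, which also tends to zero.

*2) The second term is close to finite rank.* A direct computation gives

$$(\Pi Z^T\mathbb B_\perp K)(\tau)=\int_0^\infty\big(\mathbf C(u)\circ K(\epsilon u)\big)^TH_\lambda(\tau+\epsilon u)\,du .$$

The family $\{H_\lambda:\lambda\in\Lambda\}$ is relatively compact in $L^1\cap L^2$, so translation is uniformly continuous on it. We may therefore replace $H_\lambda(\tau+\epsilon u)$ by $H_\lambda(\tau)$, with error $o(1)$ in $L^1\cap L^2$. Applying $\mathbb S$ then gives $\mathbb U\mathbb V_\epsilon K+o(1)$, where

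$$\mathbb V_\epsilon K=X+X^T,\qquad X=\int_0^\infty\mathbf C(u)\circ K(\epsilon u)\,du .$$

The maps $\mathbb V_\epsilon$ are uniformly bounded.

### C. The Stability Threshold

We have proved that $\bar{\mathbb T}=\mathbb U\mathbb V_\epsilon+\mathbb O_\epsilon$ with $\|\mathbb O_\epsilon\|\to0$. Hence $I-\mathbb T_\lambda$ is invertible if $I-\mathbb L'_{\epsilon,\lambda}$ is invertible, and has a nontrivial kernel otherwise. Here

$$\mathbb L'_{\epsilon,\lambda}=\mathbb V_\epsilon(I-\mathbb O_\epsilon)^{-1}\mathbb U$$

acts on symmetric $n\times n$ matrices and is holomorphic in $\lambda$ for $\operatorname{Re}\lambda>0$.

For fixed $Q$, the functions $\mathbb U_\lambda Q$, $\lambda\in\Lambda$, are uniformly bounded and equicontinuous, and they are symmetric at $\tau=0$. Therefore $\mathbb L'_{\epsilon,\lambda}\to\mathbb L'_\lambda$ uniformly on $\Lambda$, where $\mathbb L'_\lambda$ is (11) with $\Gamma_0$ in place of $\Gamma$.

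Suppose that $\rho(\mathbb L_{\rm w})<1$. By the properties of (11) noted in Section V-A, $(I-\mathbb L'_\lambda)^{-1}$ is bounded on $[0,\infty)$. For small $\epsilon$, then, $I-\mathbb T_\lambda$ is invertible for all $\lambda\ge0$, and Proposition 2(a) gives MSS. Moreover,

$$\Pi(I-\mathbb T_0)^{-1}\mathbb U_0Q=(I-\mathbb O_\epsilon)^{-1}\mathbb U_0(I-\mathbb L'_{\epsilon,0})^{-1}Q\longrightarrow\mathbb U_0(I-\mathbb L'_0)^{-1}Q .$$

Substituting in (9) and taking adjoints gives the stated limit of the covariance.

Suppose that $\rho(\mathbb L_{\rm w})>1$. The same properties show that $\det(I-\mathbb L'_\lambda)$ vanishes at some $\lambda_0>0$. It is not identically zero, since it tends to $1$ as $\lambda\to\infty$. Include a small disc about $\lambda_0$ in $\Lambda$. By Hurwitz's theorem, $\det(I-\mathbb L'_{\epsilon,\lambda})$ has a zero in that disc for all small $\epsilon$. At this zero $I-\mathbb T_\lambda$ is not injective, so Proposition 2(b) excludes MSS. ∎

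## VIII. Conclusion

For the gains and forward blocks of Theorem 1, MSS is decided by a frequency-domain test on the first moments and a family of compact loop gain operators. Under the hypotheses of Theorem 2, the test reduces to a finite-dimensional one as the correlation time vanishes.

The operators generally have infinite rank, so Theorem 1 is an exact characterization rather than a finite algorithm. Theorem 2 leaves the case $\rho(\mathbb L_{\rm w})=1$ undecided. Gaussian gains with nonrational spectra are not treated.

## Appendix

### A. Estimates on the Noise

**Lemma 1.** *The Euclidean norm on $\mathbb R^d$ and the constant $\kappa>0$ can be chosen so that $\Pi V^6<\infty$ and the following statements hold.*

*(a) For $i\in\{1,2,3\}$, $j\in\{0,1,2\}$ and $u>0$,*

$$z^jP_uV^i+P_u(z^jV^i)\le C\,\underline u^{-j/2}e^{-c\underline u|x|^2}V^i .$$

*(b) Let $g$ be continuous with $|g|\le Cz$. The operator $h\mapsto P_u(gh)$ is compact on $\mathcal E$, is norm continuous in $u>0$, and has norm at most $C\underline u^{-1/2}$.*

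*(c) There is $\nu>0$ such that, for such $g$, the operator $h\mapsto(P_u-\Pi)(gh)$ has norm at most $C(1+u)^{-1}u^{-1/2}e^{-\nu u}$.*

*Proof.* (a) Use a quadratic Lyapunov function to choose the norm so that $|e^{A_0u}x|\le e^{-\alpha u}|x|$ for some $\alpha>0$. Given $\chi_0=x$, we have $\chi_u=e^{A_0u}x+\zeta_u$, where $\zeta_u$ is centered Gaussian with covariance at most $C\underline u I$. Young's inequality gives

$$|\chi_u|^2\le e^{-\alpha\underline u}|x|^2+C|\zeta_u|^2/\underline u,\qquad 1+|\chi_u|\le z(x)(1+|\zeta_u|).$$

For small $\kappa$, the required Gaussian exponential moments are bounded uniformly in $u$. Both terms in (a) are then at most $Cz^je^{-2c\underline u|x|^2}V^i$. It remains to use $z^je^{-c\underline u|x|^2}\le C\underline u^{-j/2}$. Decreasing $\kappa$ if necessary gives $\Pi V^6<\infty$.

(b) The norm bound follows from (a). Irreducibility and controllability give a positive transition density $p_u(x,x')$, continuous in all variables. Consider

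$$(u,x)\longmapsto p_u(x,\cdot)\,gV/V(x)\in L^1 .$$

This map is continuous, by Scheffé's lemma and the uniform integrability supplied by (a) with $i=j=2$. By (a), it tends to zero as $|x|\to\infty$, locally uniformly in $u>0$. Norm continuity follows, and the Arzelà–Ascoli theorem gives compactness.

(c) Part (a) gives $P_1V\le\frac12V+C$. The positive continuous density gives a minorization on each compact set. Harris' theorem thus shows that $\|P_u-\Pi\|$ decays exponentially. For $u\ge1$, write $(P_u-\Pi)(gh)=(P_{u-1}-\Pi)P_1(gh)$. For $u\le1$, use (b). ∎

### B. Second Moments of the Loop

For fixed $x$, put $\|y\|_{i,T}^2=\mathbb E_x\int_0^TV(\theta_t)^i|y(t)|^2dt$.

**Lemma 2.** *Let Assumptions 1–3 hold. There are constants $\lambda_1$ and $C$, independent of $x$ and $f$, with the following properties.*

*(a) For $f\in L^2$, the equation $y=f+\mathcal Ty$ has a unique adapted solution with $\|y\|_{3,T}<\infty$ for all finite $T$. It satisfies $\|e^{-\lambda_1t}y_f\|_{3,\infty}\le CV(x)^{3/2}\|f\|_2$.*

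*(b) $\|y_f\|_{3,\infty}\le C\big(V(x)^{3/2}\|f\|_2+\|y_f\|_{0,\infty}\big)$.*

*(c) If the loop is MSS and $f\in\mathcal W$, then $\|y_f\|_{3,\infty}<\infty$ for $\pi$-almost every $x$.*

*Proof.* For $L\ge0$ and $k\in\mathcal W$, define

$$\eta_L(k)=\int_0^\infty\underline u^{-1/2}e^{-c\underline uL^2/2}|k(u)|\,du+\Big(\int_0^\infty e^{-c\underline uL^2}|k(u)|^2du\Big)^{1/2}.$$

This is finite by (2). By dominated convergence, $\eta_L(k)\to0$ as $L\to\infty$, and $\eta_0(k_\lambda)\to0$ as $\lambda\to\infty$. Separating $|x|>L$ from $|x|\le L$ in Lemma 1(a) gives

$$z^jP_uV^3\le\underline u^{-j/2}\big(Ce^{-c\underline uL^2}V^3+C_L\big),\qquad j\in\{0,2\},\tag{21}$$

where $C$ does not depend on $L$, and $C_0=0$.

Minkowski's inequality, the Itô isometry given $\theta$, and the Markov property bound $\mathbb E_x[V(\theta_t)^3|\mathcal Ty(t)|^2]^{1/2}$ by a constant times

$$\int_0^t|J(t-s)|\,\mathbb E_x\big[(z^2P_{t-s}V^3)(\theta_s)|y(s)|^2\big]^{1/2}ds+\Big(\int_0^t|J(t-s)|^2\,\mathbb E_x\big[(P_{t-s}V^3)(\theta_s)|y(s)|^2\big]ds\Big)^{1/2}.$$

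By (21) and Young's inequality,

$$\|\mathcal Ty\|_{3,T}\le C\eta_L(J)\|y\|_{3,T}+C'_L\|y\|_{0,T},\qquad C_0'=0.\tag{22}$$

(a) Discounting replaces $J$ by $J_\lambda$. For large $\lambda$, (22) with $L=0$ makes the discounted operator a contraction, uniformly in $T$ and $x$. Also $\|f\|_{3,\infty}\le CV(x)^{3/2}\|f\|_2$. This proves (a). The same contraction solves (5).

(b) Choose $L$ so that $C\eta_L(J)\le\frac12$ in (22). Absorb the corresponding term, which is finite for finite $T$, and let $T\to\infty$.

(c) Put $f_i=X_i*f\in\mathcal W$ for $i=1,2$. By (4), $f=f_1-D*f_1+N*f_2$. Hence $y_f-f_1$ solves (5) with $dw$ replaced by $(f_2+\Xi(\theta_s)f_1)\,ds+dB\,f_1$.

Let $\Phi(t,s)$ be the response to an impulse at time $s$. Then

$$y_f(t)=f_1(t)+\int_0^t\Phi(t,s)\big[\big(f_2(s)+\Xi(\theta_s)f_1(s)\big)ds+dB(s)f_1(s)\big].\tag{23}$$

To see this, condition on $\theta$ and expand both sides in their Picard series. Corresponding terms are the same iterated integral of a deterministic kernel, evaluated from opposite ends. The last integral in (23) is a backward Itô integral. It obeys the usual isometry because, given $\theta$, $\Phi(t,s)$ depends only on increments of $\beta$ in $[s,t]$.

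Put $v_T(x)=\mathbb E_x\int_0^T|\Phi|^2dt$ and $k=|f_1|+|f_2|$. From (23),

$$\|y_f\|_{0,T}\le\|f_1\|_2+C\int_0^\infty k(s)\,P_s(z^2v_T)(x)^{1/2}ds+C\Big(\int_0^\infty k(s)^2P_sv_T(x)\,ds\Big)^{1/2}.\tag{24}$$

The time reversal of $\theta$ again satisfies Assumption 2. Let $P^\sharp_s$ be its semigroup, and let $V_\sharp$ be its weight from Lemma 1. Then

$$\Pi\big[V_\sharp^3P_s(z^jv_T)\big]=\Pi\big[v_T\,z^jP^\sharp_sV_\sharp^3\big].$$

Since Euclidean norms are equivalent, (21) applies to $P^\sharp_s$ and $V_\sharp$, after decreasing $c$ if necessary. Taking the $L^2(V_\sharp^3\,d\pi)$ norm of (24) therefore gives

$$\Pi\big[V_\sharp^3\|y_f\|_{0,T}^2\big]^{1/2}\le C\|f_1\|_2+C\eta_L(k)\,\Pi\big[V_\sharp^3v_T\big]^{1/2}+C_{L,f}\,(\Pi v_\infty)^{1/2}.\tag{25}$$

Under MSS, the last term is finite by (7).

First take $f=N$. The left side of (25) is then $\Pi[V_\sharp^3v_T]^{1/2}$, which is finite by (a) and the Cauchy–Schwarz inequality. Choose $L$ large, absorb the middle term and let $T\to\infty$. This gives $\Pi[V_\sharp^3v_\infty]<\infty$.

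For general $f\in\mathcal W$, (25) now shows that $\|y_f\|_{0,\infty}<\infty$ almost everywhere. Part (b) completes the proof. ∎

### C. Properties of the Operators

**Lemma 3.** *The operators $\mathbb A_\lambda$ and $\mathbb B_\lambda$ are bounded on $\mathcal X$, $\mathbb U_\lambda$ maps into $\mathcal X$, and $\mathbb B_\lambda$ is compact. All three families are norm continuous for $\operatorname{Re}\lambda\ge0$, are holomorphic for $\operatorname{Re}\lambda>0$, and tend to zero as $\lambda\to+\infty$.*

*Proof.* Lemma 1(b) and (2) give $\int\|a\|\le C\|J\|_{\mathcal W}$, which bounds $\mathbb A_\lambda$. The first term of $(\mathbb B_\lambda K)(\tau)$ has norm at most

$$C\int_0^\infty\underline u^{-1/2}\|K(u)\|\,|J(\tau+u)|\,du .$$

Both its supremum and its integral over $\tau$ are at most $C\|J\|_{\mathcal W}\|K\|_{\mathcal X}$. The remaining terms are controlled by $\int|J(u)||J(\tau+u)|\,du$, whose supremum is at most $\|J\|_2^2$ and whose integral is at most $\|J\|_1^2$.

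The operators are therefore continuous polynomials in $J_\lambda\in\mathcal W$. The assertions about their dependence on $\lambda$ follow from the same properties of $\lambda\mapsto J_\lambda$.

Finite sums $\sum_{k\ge1}J^{(k)}e^{-kt}$ are dense in $\mathcal W$, by the Hahn–Banach and Weierstrass theorems. It thus suffices to prove the remaining assertions when $J_\lambda$ is such a sum. In that case $\mathbb U_\lambda Q$ and $\mathbb B_\lambda K$ are finite sums of exponentials in $\tau$, and so belong to $\mathcal X$.

Each coefficient of $\mathbb B_\lambda K$ has the form $\int T_1(u)K(u)\,du+\int T_2(u)K(0)\,du$. By Lemma 1(b), $T_1$ and $T_2$ are Bochner integrable functions with values in the compact operators. Approximating them in $L^1$ by simple functions shows that each coefficient is a compact function of $K$. Hence $\mathbb B_\lambda$ is compact. ∎
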